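\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,amsfonts,bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
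\newcommand{\bI}{\mathbf{I}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bDelta}{\bm{\Delta}}

\begin{document}

\title{Dimension-free convergence guarantees for forward gradient descent with a hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weight perturbation is a biologically motivated alternative to backpropagation that is commonly expected to slow down as parameters are added. In the linear regression model with $d$ covariates and $k$ samples, forward gradient descent needs $k\gtrsim d^2$ and has rate $d^2/k.$ We prove that adding parameters can remove the dimension from the rate. Suppose that the regression vector has $s$ non-zero entries of comparable size and that the same algorithm is run on a network with one sparsely connected hidden layer. Up to logarithmic factors, it then converges for $k\gtrsim sd$ with rate $s^2/k.$ Both orders are optimal among all methods that send each sample once through a linear network. For isotropic design, no regularization is needed. With a weight penalty, the result extends to correlated designs and nonlinear output units. Without the hidden layer, no learning rule whose iterates stay close to the truth improves on $sd/k,$ even if the support is known.
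\end{abstract}

\section{Introduction}

A biological synapse has no access to the partial derivative of a global loss. It can, however, fluctuate and receive a scalar signal that tells it whether the performance has improved. Learning rules built from these two ingredients are called weight perturbation methods. The standard objection to them concerns their efficiency. All synapses share one feedback signal, so the fluctuations of each synapse act as noise for all the others. Learning should therefore become slower in proportion to the number of weights \cite{Werfel,Lillicrap,Ren}.

Statistical theory has so far supported this objection. Forward gradient descent \cite{Baydin,Ren} is the version of weight perturbation in which the feedback is a directional derivative of the loss. For linear regression with $d$ covariates and $k$ samples, Bos and Schmidt-Hieber \cite{BosSH} derive the rate $d^2\log(d)/k,$ which sets in after a burn-in of order $d^2\log(d).$ They ask whether the procedure can be modified to do better for smaller $k.$ Schmidt-Hieber and Koolen \cite{SHKoolen} show that, over a Euclidean ball, no method with two queries per sample improves on $d^2/k.$ Dexheimer and Schmidt-Hieber \cite{DexSH} recover the rate $d/k$ by spending $d$ forward passes on every sample. All three works treat a network without hidden layers, and one would expect additional layers to make matters worse.

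In this article, we show that a hidden layer can have the opposite effect. We keep the regression model and the algorithm of \cite{BosSH}, but run the algorithm on a network with $4d$ weights instead of $d.$ If the regression vector has $s$ non-zero entries of comparable size, then, up to logarithmic factors, the burn-in drops from $d^2$ to $sd$ and the rate drops from $d^2/k$ to $s^2/k.$ The latter is the rate of forward gradient descent on the relevant covariates alone. After the burn-in, the price for not having the gradient is thus the number of weights that the task needs, and not the number of weights that are perturbed. Lower bounds show that the burn-in and the rate are optimal and that the gain is due to the hidden layer. To our knowledge, these are the first near-minimax guarantees for weight-perturbed forward gradient descent in a network with a trained hidden layer.

Section \ref{S: Model} introduces the network and relates it to earlier work. Section \ref{S: Results} contains the upper and lower bounds, the main results being Theorems \ref{T: Oracle} and \ref{T: Correlated}. All proofs are deferred to Section \ref{S: Proofs}.

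\textbf{Notation:} Bold letters are vectors, $\|\cdot\|_p$ is the $\ell^p$-norm, and $\be_1,\ldots,\be_d$ is the standard basis. The extreme eigenvalues of a symmetric matrix $A$ are $\lambda_{\min}(A)$ and $\lambda_{\max}(A).$ We set $x\wedge y:=\min(x,y)$ and $x_+:=\max(x,0).$ Expectation with respect to $U$ only is written $\E_U.$ The Kullback-Leibler divergence and the total variation distance are $\KL$ and $\TV.$ The letters $c,C$ denote positive constants that may change from line to line and are universal unless stated otherwise.

\section{Weight-perturbed forward gradient descent with a hidden layer}\label{S: Model}

Consider a network with weight vector $\bw,$ and let $L_k(\bw)$ be its loss on the $k$-th training sample. Given learning rates $\alpha_k>0$ and independent standard normal vectors $\bxi_1,\bxi_2,\ldots$ of the same length as $\bw,$ forward gradient descent is the recursion
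\begin{equation}\label{Eq: Update}
    \bw_{k+1}=\bw_k-\alpha_k\big(\nabla L_{k+1}(\bw_k)\big)^\top\bxi_{k+1}\,\bxi_{k+1},\quad k=0,1,\ldots
\end{equation}
The scalar $(\nabla L_{k+1}(\bw_k))^\top\bxi_{k+1}$ is obtained in a single forward pass, see \cite{Baydin,BosSH}.

We apply \eqref{Eq: Update} to a network with $2d$ linear hidden units. The $i$-th input is connected to two hidden units of its own through the weights $\bu_i\in\R^2.$ These two units are connected to the output through the weights $\bv_i\in\R^2.$ The vector $\bw\in\R^{4d}$ collects all weights and the network computes
\begin{equation}\label{Eq: Network}
    \bx\mapsto \bx^\top\btheta(\bw),\qquad \theta_i(\bw):=\bu_i^\top\bv_i,\quad i=1,\ldots,d.
\end{equation}
We write $\btheta_k:=\btheta(\bw_k).$ It is convenient to split every coefficient into an excitatory and an inhibitory part,
\begin{equation}\label{Eq: z}
    \theta_i=z_i-z_{-i},\qquad z_{\pm i}:=\tfrac14\|\bu_i\pm\bv_i\|_2^2.
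\end{equation}
The vector $\bz=(z_j)$ is indexed by $j\in\{\pm1,\ldots,\pm d\}.$ For a given $\eta>0,$ \emph{initialization at scale $\eta$} means $\bu_i=(\sqrt{2\eta},\sqrt{2\eta})^\top$ and $\bv_i=0$ for all $i.$ Then $\btheta_0=0$ and all $z_j$ equal $\eta.$

The hidden layer does not enlarge the function class. Heuristically, its role is to change the directions in which the loss is probed. A standard normal perturbation of $\bw$ perturbs $\theta_i,$ to first order, with variance $\|\bu_i\|_2^2+\|\bv_i\|_2^2=2(z_i+z_{-i}).$ If the irrelevant connections remain small, they hardly contribute to the feedback signal, although their weights are perturbed as strongly as all others. Fluctuations that grow with the size of a connection have also been observed in the cortex \cite{Loewenstein}.

There are two obstacles to a proof. The loss is not convex in $\bw$ and the iterates start near a saddle point. Moreover, \eqref{Eq: Update} adds noise of the same size to every weight, however small the weight is. This noise can dominate a relevant connection before it has grown, and it inflates all irrelevant ones.

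We conclude the section with related work. With one hidden unit per input, \eqref{Eq: Network} is the diagonal linear network. Gradient descent on this network is known to favor sparse solutions \cite{Vaskevicius,Woodworth} and to mimic the exponentiated gradient method \cite{Kivinen,Amid}. From this literature we borrow the splitting \eqref{Eq: z}, the relative entropy as a potential, and the fact that gradient flow conserves $z_iz_{-i}.$ These analyses use that the update of a small weight is small, which fails for \eqref{Eq: Update}. Indeed, spherical noise of fixed size is known to destroy the bias towards sparsity in the long run \cite{HaoChen}.

For zeroth-order optimization, the dimension can be replaced by the trace or the effective rank of the Hessian \cite{Malladi,Yue,TraceNorm}. In those results a small trace is an assumption, whereas here it has to be maintained by the training. Other zeroth-order methods exploit sparsity explicitly, through mirror descent or the Lasso \cite{Duchi,Wang}. Finally, in adaptive sensing, specially designed procedures first locate the support of a signal and then concentrate the measurements on it \cite{Malloy}. The limits of this approach are studied in \cite{AriasCastro,Castro}. Our results show that \eqref{Eq: Update} carries out such a reallocation by itself.

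\section{Convergence rates in the sparse linear regression model}\label{S: Results}

Let $d\geq2.$ We observe i.i.d.\ pairs $(\bX_k,Y_k)$ with
\begin{equation}\label{Eq: Model}
    \bX_k\sim\mN(0,\Sigma),\quad Y_k=\bX_k^\top\btheta_\star+\epsilon_k,\quad k=1,2,\ldots
\end{equation}
and independent standard normal noise $\epsilon_k.$ Unless stated otherwise, the loss is $L_k(\bw)=\tfrac12(Y_k-\bX_k^\top\btheta(\bw))^2.$

Our first result holds for any loss. It says that, with the hidden layer, forward gradient descent behaves in expectation like the exponentiated gradient update $z_j\mapsto z_je^{-2\alpha g_j}.$

\begin{Theorem}\label{T: Expectations}
Suppose that the loss is a differentiable function of $\bz,$ with partial derivatives $g_j$ at the current weights. Let $\bz'$ be the value of $\bz$ after one step of \eqref{Eq: Update} with learning rate $\alpha.$ If $z_j>0,$ then
\begin{align}
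    \E_{\bxi}[z_j']&=\big(1-2\alpha g_j+2\alpha^2g_j^2\big)z_j+2\alpha^2\sum_m g_m^2z_m,\label{Eq: Mean}\\
    \E_{\bxi}[\log z_j']&\geq \log z_j-2\alpha g_j-42\alpha^2g_j^2.\label{Eq: Log}
\end{align}
\end{Theorem}

The noise caused by the other weights appears in \eqref{Eq: Mean} but not in \eqref{Eq: Log}, even if it is much larger than the connection itself. The reason is that the logarithm of the norm is subharmonic in the plane. It is not subharmonic on the line, and this is why we use two hidden units per input.

A consequence is global convergence for arbitrarily correlated covariates.

\begin{Theorem}[Prediction error]\label{T: Slow}
There are universal constants $c,C$ with the following property. Assume that $\Sigma_{ii}\leq1$ for all $i$ and $\|\btheta_\star\|_1\leq R.$ Run $k$ steps of \eqref{Eq: Update}, initialized at scale $R/d,$ with constant learning rate $\alpha=c\min\{1/(dR\log d),1/\sqrt{dk}\}.$ With probability at least $0.9,$ the average $\overline\btheta_k:=k^{-1}\sum_{t<k}\btheta_t$ satisfies
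\begin{equation*}
    (\overline\btheta_k-\btheta_\star)^\top\Sigma(\overline\btheta_k-\btheta_\star)\leq C\bigg(R\log(d)\sqrt{\frac dk}+\frac{R^2d\log^2(d)}k\bigg).
\end{equation*}
\end{Theorem}

A unit vector with $s$ non-zero entries has $\ell^1$-norm at most $\sqrt s.$ For such vectors, the bound becomes small once $k\gg sd\log^2(d).$ Rates of the form $\sqrt{d/k}$ are known for zeroth-order mirror descent on $\ell^1$-balls \cite{Duchi}. The next theorem shows that forward gradient descent can be much faster than that.

\begin{Theorem}[Oracle inequality]\label{T: Oracle}
There are universal constants $C_0,C_1,C$ with the following property. Assume that $\Sigma=\bI_d,$ $\|\btheta_\star\|_2\leq1,$ $k\geq3,$ and $C_0\log^2(k)\sqrt{d/k}\leq\tau\leq1.$ Run $k$ steps of \eqref{Eq: Update}, initialized at scale $k^{-2},$ with constant learning rate
\begin{equation*}
    \alpha=\frac{C_1\log^2(k)}{\tau k}.
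\end{equation*}
If $s_\tau$ is the number of indices $i$ with $|\theta_{\star,i}|\geq\tau,$ then, with probability at least $0.9,$
\begin{equation*}
    \|\btheta_k-\btheta_\star\|_2^2\leq C\bigg(\sum_{i:|\theta_{\star,i}|<\tau}\theta_{\star,i}^2+\frac{s_\tau\|\btheta_\star\|_1\log^3(k)}{\tau k}+\frac{d\|\btheta_\star\|_1^2\log^8(k)}{\tau^4k^2}+\frac1{k^2}\bigg).
\end{equation*}
\end{Theorem}

This is a statement about the last iterate of the unmodified algorithm. The threshold $\tau$ enters only through the learning rate. To interpret the bound, let
\begin{equation*}
    \Theta(s):=\Big\{\btheta\in\R^d:\ \text{exactly $s$ entries are non-zero, each with } \tfrac1{2\sqrt s}\leq|\theta_i|\leq\tfrac1{\sqrt s}\Big\}.
\end{equation*}
For $\btheta_\star\in\Theta(s)$ and $\tau=1/(2\sqrt s),$ the first term vanishes, the second is of order $s^2\log^3(k)/k,$ and the third is of order $ds^3\log^8(k)/k^2.$ Hence, with probability at least $0.9,$
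\begin{equation}\label{Eq: Main rate}
    \|\btheta_k-\btheta_\star\|_2^2\leq C\frac{s^2\log^3(k)}k,\qquad\text{whenever }k\geq Csd\log^5(k).
\end{equation}
If $s^2\log^3(k)\ll d,$ this is even faster than the rate $d/k$ of least squares with full access to the data.

The smallest admissible $\tau$ gives a learning rate of order $1/\sqrt{dk},$ which does not depend on the sparsity. For $k\leq d^2,$ the theorem then yields the rate
\begin{equation}\label{Eq: Adaptive rate}
    \frac{sd\log^4(k)}k
\end{equation}
for every $s$ and every $\btheta_\star$ in the unit ball with at most $s$ non-zero entries, whatever their sizes. Indeed, the second and third term are then at most of order $s\log(k)/\sqrt k$ and $s/d.$

For correlated covariates, an irrelevant connection can grow while the relevant ones are still being learned. To remove it again, we add weight decay with a rebate for strong connections. At the same time, we allow a nonlinear output unit. Let $\varphi$ be continuously differentiable with $0<\gamma\leq\varphi'\leq1,$ and replace the response in \eqref{Eq: Model} by $Y_k=\varphi(\bX_k^\top\btheta_\star)+\epsilon_k.$ The loss is
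\begin{equation}\label{Eq: Penalized loss}
    L_k(\bw)=\frac12\Big(Y_k-\varphi\big(\bX_k^\top\btheta(\bw)\big)\Big)^2+\lambda\Big(\frac12\|\bw\|_2^2-\sum_{i=1}^dq\big(\theta_i(\bw)\big)\Big),
\end{equation}
where $q(0)=0$ and $q'(x)=\max\{-1,\min\{1,2\sqrt s\,x\}\}.$ This penalty is a factorized form of the minimax concave penalty \cite{Zhang}, which is known to select variables without incoherence conditions \cite{Loh}. As in \cite{BosSH}, the learning rate can now decrease like $1/k,$ and the guarantee holds along the whole path.

\begin{Theorem}[Correlated design]\label{T: Correlated}
For every $\kappa\geq1,$ there are constants $C_0,C_1,C,$ depending only on $\kappa,$ with the following property. Assume that $\lambda_{\max}(\Sigma)\leq1,$ $\gamma^2\lambda_{\min}(\Sigma)\geq1/\kappa,$ and $\btheta_\star\in\Theta(s).$ Fix a horizon $K\geq3.$ Run \eqref{Eq: Update} on the loss \eqref{Eq: Penalized loss} with $\lambda=1/(4\kappa\sqrt s),$ initialized at scale $K^{-2},$ and with learning rate
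\begin{equation*}
    \alpha_k=\frac{C_1\sqrt s\log^2(K)}{k+k_0},\qquad k_0:=\big\lceil C_0sd\log^4(K)\big\rceil.
\end{equation*}
Then there is an event $\mathcal A$ of probability at least $0.98$ such that
\begin{equation*}
    \frac1k\sum_{t=k}^{2k-1}\E\big[\|\btheta_t-\btheta_\star\|_2^2\one_{\mathcal A}\big]\leq C\frac{s^2\log^3(K)}k,\qquad\text{for all }k_0\leq k\leq K/2.
\end{equation*}
\end{Theorem}

We now turn to lower bounds, in the linear model \eqref{Eq: Model}. Similarly to \cite{SHKoolen}, a \emph{query method} chooses two vectors before each sample, based on its earlier observations and exogenous randomness. It then observes $Y_t$ and the inner products of $\bX_t$ with the two vectors. For any differentiable parametrization $\btheta(\bw),$ the loss and one directional derivative are functions of such observations. Query methods therefore include forward gradient descent on every linear network, with any perturbation law, penalty, and post-processing.

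A \emph{single-layer rule} is a query method that uses the feedback of \cite{BosSH} with an arbitrary update. It chooses $\btheta_t\in\R^d$ from the past and then observes a fresh $\bxi_{t+1}\sim\mN(0,\bI_d),$ the squared loss of the next sample at $\btheta_t,$ and the derivative of this loss in direction $\bxi_{t+1}.$ Thresholded, penalized, and mirror descent versions of forward gradient descent are of this form. Let $\Theta_0(s)$ consist of the vectors in $\Theta(s)$ with support $\{1,\ldots,s\}.$

\begin{Theorem}[Lower bounds]\label{T: Lower}
There is a universal constant $c>0$ with the following property. Let $\Sigma=\bI_d$ and $2\leq s\leq d/2,$ and let $\widehat\btheta$ be the output of a query method after $k$ samples.
\begin{enumerate}
\item[(i)] If $0<\tau^2\leq\min\{1/s,cd/k\},$ there is a $\btheta_\star$ with $s$ entries equal to $\pm\tau$ and all others zero such that $\Prob(\|\widehat\btheta-\btheta_\star\|_2^2\geq s\tau^2/10)\geq1/3.$
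\item[(ii)] There is a $\btheta_\star\in\Theta_0(s)$ such that $\Prob(\|\widehat\btheta-\btheta_\star\|_2^2\geq c\min\{1,s^2/k\})\geq1/3.$
\item[(iii)] Suppose that $k\geq d^2$ and that the method is a single-layer rule with
\begin{equation}\label{Eq: Stay close}
    \Prob\Big(\sum_{t<k}\big(\|\btheta_t-\btheta_\star\|_2^2\wedge1\big)\leq\frac kd\Big)\geq0.9,\qquad\text{for all }\btheta_\star\in\Theta_0(s).
\end{equation}
Then there is a $\btheta_\star\in\Theta_0(s)$ such that $\Prob(\|\widehat\btheta-\btheta_\star\|_2^2\geq csd/k)\geq1/3.$
\end{enumerate}
\end{Theorem}

Part (i) is the analogue of the adaptive sensing bound of \cite{AriasCastro}, and part (ii) is a local version of Theorem 2 of \cite{SHKoolen} in dimension $s.$ By (i) with $\tau=1/\sqrt s,$ no query method is consistent on $\Theta(s)$ for $k\leq csd.$ Together with (ii), both the burn-in and the rate in \eqref{Eq: Main rate} are optimal up to logarithmic factors. Taking $\tau^2=cd/k$ shows the same for \eqref{Eq: Adaptive rate}. It also shows this for Theorem \ref{T: Slow}, whenever $s=\lfloor R/\tau\rfloor$ is admissible in (i).

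Part (iii) attributes the gain to the hidden layer. Condition \eqref{Eq: Stay close} requires that the iterates themselves learn. It excludes rules that imitate a different perturbation law by moving $\btheta_t$ far away from the truth. For the method of Theorem \ref{T: Correlated} with $K=k,$ summing over dyadic blocks shows that the sum in \eqref{Eq: Stay close} has expectation at most $Csd\log^4(k)$ on $\mathcal A.$ Thus this method satisfies \eqref{Eq: Stay close} for $k\geq Csd^2\log^4(k).$ The average of its last $k/2$ iterates nevertheless beats the bound in (iii) by a factor of order $d/(s\log^3 k).$

The connectivity of the hidden layer matters as well. Let $\Sigma=\bI_d,$ and consider a linear network with a fully connected first layer and a rotation invariant initialization. An example is the method of \cite{BosSH} started at zero. By the invariance argument of \cite{Ng}, the law of the error of \eqref{Eq: Update} with squared loss then depends on $\btheta_\star$ only through $\|\btheta_\star\|_2.$ Part (i) with $s=\lfloor d/2\rfloor$ shows that such a network needs $k\gtrsim d^2$ samples for every unit vector $\btheta_\star,$ however sparse.

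Several questions remain. We have not optimized the logarithmic factors, and the tuning that leads to the rate $s^2/k$ uses the size of the non-zero coefficients. We do not know whether the penalty in Theorem \ref{T: Correlated} can be avoided. Nonlinear hidden units are covered by neither the upper nor the lower bounds.

\section{Proofs}\label{S: Proofs}

Set $\ba_{\pm i}:=(\bu_i\pm\bv_i)/\sqrt2\in\R^2,$ so that $z_j=\|\ba_j\|_2^2/2.$ This is an orthogonal change of coordinates and therefore preserves the form of \eqref{Eq: Update}. The gradient of the loss with respect to $\ba_j$ is $g_j\ba_j.$ Dropping the time index and marking updated quantities by a prime, one step reads
\begin{equation}\label{Eq: One step}
    \ba_j'=\ba_j-\alpha\delta\bxi_j,\qquad\delta:=\sum_mg_m\ba_m^\top\bxi_m,
\end{equation}
where now $\bxi_j\sim\mN(0,\bI_2)$ are the independent blocks of the perturbation.

\begin{proof}[Proof of Theorem \ref{T: Expectations}]
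The variable $\delta$ is centered normal with variance $V:=2\sum_mg_m^2z_m.$ The formulas for Gaussian second and fourth moments give $\E_{\bxi}[\delta\bxi_j]=g_j\ba_j$ and $\E_{\bxi}[\delta^2\|\bxi_j\|_2^2]=2V+4g_j^2z_j.$ Expanding $\|\ba_j'\|_2^2/2$ yields \eqref{Eq: Mean}.

For \eqref{Eq: Log}, identify $\ba_j$ and $\bxi_j$ with complex numbers $a$ and $\xi.$ Then $\ba_j^\top\bxi_j=(a\bar\xi+\bar a\xi)/2,$ and $\delta_0:=\delta-g_j\ba_j^\top\bxi_j$ is independent of $\xi.$ Write $\xi=|\xi|\omega,$ with $\omega$ uniform on the unit circle and independent of $(|\xi|,\delta_0).$ By \eqref{Eq: One step},
\begin{equation*}
    a'=a\Big(1-\frac{\alpha g_j|\xi|^2}2\Big)-\alpha\delta_0|\xi|\,\omega-\frac{\alpha g_j\bar a|\xi|^2}2\,\omega^2.
\end{equation*}
Given $(|\xi|,\delta_0),$ this is a polynomial $p(\omega).$ Jensen's formula implies $\E_\omega[\log|p(\omega)|]\geq\log|p(0)|$ for every complex polynomial $p.$ As $W:=|\xi|^2/2$ is standard exponential, we obtain
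\begin{equation*}
    \E_{\bxi}[\log z_j']\geq\log z_j+2\E\big[\log|1-xW|\big],\qquad x:=\alpha g_j.
\end{equation*}
Distinguishing the cases $y\leq1/2,$ $|y-1|<1/2,$ and $y\geq3/2$ shows that
\begin{equation*}
    \log|1-y|\geq-y-y^2+\one\big(|y-1|<1/2\big)\log|1-y|.
\end{equation*}
If $x\leq0,$ the indicator vanishes at $y=xW.$ If $x>0,$ the density of $xW$ on $[1/2,3/2]$ is at most $x^{-1}e^{-1/(2x)}\leq11x^2,$ and $\int_{1/2}^{3/2}\log|1-y|\,dy=-1-\log2.$ In both cases, $\E[\log|1-xW|]\geq-x-21x^2.$
\end{proof}

\subsection{Auxiliary results}

This subsection covers the plain loss and the loss \eqref{Eq: Penalized loss} simultaneously. The former corresponds to $\varphi(x)=x,$ $\gamma=1,$ and $\lambda=0.$ In all cases $\Sigma_{ii}\leq1$ and $\lambda\leq1/4.$ Since $\|\bw\|_2^2/2=\sum_jz_j,$ the loss is a function of $\bz,$ and
\begin{equation}\label{Eq: g}
    g_{\pm i}=\mp\big(Y-\varphi(\bX^\top\btheta)\big)\varphi'(\bX^\top\btheta)X_i+\lambda\big(1\mp q'(\theta_i)\big).
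\end{equation}
Let $\E_t$ be the conditional expectation given the first $t$ steps. For the state at time $t,$ set
\begin{equation*}
    \bDelta:=\btheta-\btheta_\star,\quad\mR:=\bDelta^\top\Sigma\bDelta,\quad G_j:=\E_t[g_j],\quad\nu:=\alpha^2(1+\mR)\|\bz\|_1.
\end{equation*}

\begin{Lemma}\label{L: Moments}
With $\bzeta_j:=\ba_j'-\ba_j,$ we have
\begin{gather}
    \E_t[\bzeta_j]=-\alpha G_j\ba_j,\qquad\E_t\big[\|\bzeta_j\|_2^4\big]\leq C\nu^2,\label{Eq: M0}\\
    0\leq\E_t[z_j'-z_j]+2\alpha G_jz_j\leq C\nu,\qquad\E_t\big[(z_j'-z_j)^2\big]\leq C\nu(z_j+\nu),\label{Eq: M1}\\
    \E_t[\log z_j']\geq\log z_j-2\alpha G_j-C\alpha^2(1+\mR).\label{Eq: M2}
\end{gather}
\end{Lemma}

\begin{proof}
By \eqref{Eq: g}, $|g_{\pm i}|\leq(|\epsilon|+|\bX^\top\bDelta|)|X_i|+1,$ and hence $\E_t[g_j^4]\leq C(1+\mR)^2.$ Together with \eqref{Eq: Log}, this gives \eqref{Eq: M2}. The Cauchy-Schwarz inequality yields
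\[
\E_{\bxi}\big[\delta^4\|\bxi_j\|_2^4\big]\leq CV^2\leq C\|\bz\|_1\sum_mg_m^4z_m.
\]
Combined with $\E_{\bxi}[\delta\bxi_j]=g_j\ba_j,$ this proves \eqref{Eq: M0}. Finally, \eqref{Eq: M1} follows from \eqref{Eq: M0} and $z_j'-z_j=\ba_j^\top\bzeta_j+\|\bzeta_j\|_2^2/2.$
\end{proof}

By induction, the weights have finite moments of all orders at every fixed time, and \eqref{Eq: M2} shows that $\log z_j$ is integrable. In particular, $z_j>0$ almost surely.

Define $z^\star_{\pm i}:=(\pm\theta_{\star,i})_+,$ $\kl(x,y):=x\log(x/y)-x+y\geq0,$ and $D:=\sum_j\kl(z_j^\star,z_j).$ By \eqref{Eq: M1} and \eqref{Eq: M2},
\begin{equation}\label{Eq: D drift}
    \E_t[D']\leq D-2\alpha\sum_jG_j(z_j-z_j^\star)+C\alpha^2(1+\mR)\big(d\|\bz\|_1+\|\btheta_\star\|_1\big).
\end{equation}
The log-sum inequality and $\kl(x,y)\geq y/2-x$ give
\begin{equation}\label{Eq: Mass}
    \|\btheta_\star\|_1\exp\Big(-1-\frac D{\|\btheta_\star\|_1}\Big)\leq\|\bz\|_1\leq2D+2\|\btheta_\star\|_1,
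\end{equation}
where the lower bound requires $\btheta_\star\neq0.$ The next lemma shows that the noise prevents connections from becoming extremely small.

\begin{Lemma}\label{L: Floor}
Let $K\geq d,$ $\gamma^2\lambda_{\min}(\Sigma)\geq1/\kappa,$ and $\alpha_t\geq1/(2K)$ for all $t<K.$ With probability at least $0.99,$ for all $t<K,$ every entry of $\bz_{t+1}$ is at least $c\kappa^{-1}K^{-19}\|\bz_t\|_1.$
\end{Lemma}

\begin{proof}
Condition on the first $t$ steps, fix $j,$ and let $m$ be the index of a largest entry of $\bz.$ Set $U:=\sum_iX_i(\ba_i^\top\bxi_i-\ba_{-i}^\top\bxi_{-i}).$ By \eqref{Eq: One step} and \eqref{Eq: g}, given $\bX$ and $\bxi,$ the component of $\ba_j'$ in direction $\bxi_j$ is an affine function of $\epsilon.$ It is therefore normal, with standard deviation at least $\alpha\gamma|U|\|\bxi_j\|_2.$ Given $\bX,$ the variable $U$ is normal with standard deviation at least $|X_{|m|}|\|\ba_m\|_2.$

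A normal variable with standard deviation $\sigma$ lies in $[-r\sigma,r\sigma]$ with probability at most $r.$ Hence each of the inequalities
\begin{equation*}
    \|\ba_j'\|_2\geq r\alpha\gamma|U|\|\bxi_j\|_2,\quad\|\bxi_j\|_2\geq r,\quad|U|\geq r|X_{|m|}|\|\ba_m\|_2,\quad\gamma|X_{|m|}|\geq\frac r{\sqrt\kappa}
\end{equation*}
fails with probability at most $r.$ Together, they imply $z_j'\geq r^8\alpha^2\|\bz\|_1/(2d\kappa).$ Take $r=1/(800K^2)$ and apply the union bound over $t$ and $j.$
\end{proof}

\subsection{Proof of Theorem \ref{T: Slow}}

Here $G_{\pm i}=\pm(\Sigma\bDelta)_i,$ so that $\sum_jG_j(z_j-z_j^\star)=\mR.$ Moreover, $D_0\leq R\log d+2R\leq4R\log d.$ Let $T$ be the first time at which $\|\bz_t\|_1>200R\log d.$ If the constant in the learning rate is small enough, \eqref{Eq: D drift} gives for $t<T,$
\begin{equation*}
    \E_t[D_{t+1}]\leq D_t-2\alpha\mR_t+C\alpha^2dR\log(d)(1+\mR_t)\leq D_t-\alpha\mR_t+\frac{R\log d}k.
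\end{equation*}
Thus the non-negative variable $D_{k\wedge T}+\alpha\sum_{t<k\wedge T}\mR_t$ has expectation at most $5R\log d.$ With probability at least $0.9,$ it is at most $50R\log d.$ On this event, \eqref{Eq: Mass} gives $\|\bz_{k\wedge T}\|_1\leq200R\log d,$ which means that $T>k.$ By convexity, the prediction error of $\overline\btheta_k$ is then at most $50R\log(d)/(\alpha k).$ Inserting $\alpha$ completes the proof. \qed

\subsection{Proof of Theorem \ref{T: Oracle}}

Write $\ell:=\log k,$ $\eta:=k^{-2},$ $R:=\|\btheta_\star\|_1,$ and $\bar R:=R+d\eta.$ We choose a universal constant $A\geq1,$ then $C_1\geq1,$ and finally set $C_0:=AC_1.$ Until $A$ and $C_1$ are fixed, the constants $c,C$ do not depend on them. The assumptions imply $d\leq k,$ $1/k\leq\alpha\leq1,$ and $A^2\alpha^2dk\leq1.$

Let $T$ be the first time at which $\|\bz_t\|_1>A\bar R$ or $1+\mR_t>A.$ Before $T,$ we have $\nu\leq\bar\nu:=A^2\alpha^2\bar R.$ The quantity $N:=k\bar\nu$ satisfies $dN\leq\bar R.$

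\emph{Step 1: A bound for all coordinates.} Fix $i.$ By symmetry, assume that $\vartheta:=\theta_{\star,i}\geq0.$ Set $x:=z_i,$ $y:=z_{-i},$ and $\Delta:=x-y-\vartheta.$ Since $\Sigma=\bI_d,$ we have $G_i=\Delta$ and $G_{-i}=-\Delta.$ Define
\begin{equation*}
    Q:=\Delta^2+4xy+\vartheta^2+N^2.
\end{equation*}
Then $(x+y)^2=(\Delta+\vartheta)^2+4xy\leq2Q,$ and each of $|\Delta|,\vartheta,\bar\nu$ is at most $\sqrt Q.$ For $t<T,$ \eqref{Eq: M1} gives
\begin{equation}\label{Eq: Error drift}
    \E_t\big[(\Delta')^2\big]\leq\Delta^2-4\alpha(x+y)\Delta^2+C\bar\nu\sqrt Q,\qquad\E_t[x'y']\leq xy+C\bar\nu\sqrt Q.
\end{equation}
In the second inequality, the two drift terms $\mp2\alpha\Delta xy$ have canceled. Hence $\E_t[Q']\leq Q+C\bar\nu\sqrt Q$ and, by concavity, $\E_t[\sqrt{Q'}]\leq\sqrt Q+C\bar\nu.$ Summing the latter bound over time, and then the former, we obtain for $t\leq k,$
\begin{equation}\label{Eq: Q bounds}
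    \E\big[\sqrt{Q_{t\wedge T}}\big]\leq C(\vartheta+\eta+N),\qquad\E[Q_{t\wedge T}]\leq C(\vartheta^2+\eta^2+N^2).
\end{equation}
Because $R\leq\sqrt d,$ we have $dN^2\leq\bar R^2/d\leq4.$ Summing \eqref{Eq: Q bounds} over $i$ therefore gives $\E[\|\bz_{k\wedge T}\|_1]\leq C\bar R$ and $\E[1+\mR_{k\wedge T}]\leq C.$ By Markov's inequality, we can now fix $A$ such that $\Prob(T\leq k)\leq0.01.$

\emph{Step 2: A lower bound on the connections.} If $s_\tau=0,$ set $\widetilde T:=T$ and go to Step 4. Otherwise $R\geq\tau\geq1/k\geq d\eta,$ so that $\bar R\leq2R$ and $D_0\leq4R\ell.$ For $t<T,$ \eqref{Eq: D drift} gives $\E_t[D']\leq D+Cd\bar\nu,$ and $kd\bar\nu\leq2R.$ By the maximal inequality for non-negative supermartingales, $\max_{t\leq k\wedge T}D_t\leq CR\ell$ with probability at least $0.99.$ On this event, \eqref{Eq: Mass} gives $\|\bz_t\|_1\geq k^{-C}$ for $t\leq k\wedge T.$

Let $\widetilde T$ be the minimum of $T$ and the first time at which an entry of $\bz_t$ is below $k^{-C_\star}.$ By Lemma \ref{L: Floor} with $K=k$ and $\kappa=1,$ a sufficiently large universal constant $C_\star$ ensures $\Prob(\widetilde T>k)\geq0.97.$

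\emph{Step 3: Large coordinates.} Suppose that $\vartheta\geq\tau,$ and set $b:=\vartheta/2$ and $H:=\kl(b,x\wedge b).$ We can write $H=b\log(b/x)+\chi(x),$ where $\chi$ is the concave function with $\chi(b)=0$ and derivative $\min\{1,b/x\}.$ Concavity, \eqref{Eq: M1}, and \eqref{Eq: M2} give for $t<T,$
\begin{equation*}
    \E_t[H']\leq H+2\alpha\Delta(b-x)_++C\bar\nu\leq H-\alpha\vartheta(b-x)_++C\bar\nu.
\end{equation*}
The last step uses that $x<b$ implies $\Delta\leq-b.$ Combined with \eqref{Eq: Error drift}, the function $\Psi:=\Delta^2+\vartheta H$ satisfies
\begin{equation*}
    \E_t[\Psi']\leq\Psi-\alpha\Gamma+C\bar\nu\sqrt Q,\qquad\Gamma:=4(x+y)\Delta^2+\vartheta^2(b-x)_+.
\end{equation*}

We claim that $\Gamma\geq c\vartheta\Psi/\ell$ for $t<\widetilde T.$ If $x+y\geq\vartheta/4,$ then $\Gamma\geq\vartheta\Delta^2.$ Otherwise $|\Delta|\leq5\vartheta/4$ and $b-x\geq\vartheta/4,$ so that $\Gamma\geq4\vartheta\Delta^2/25.$ It remains to show that $H\leq C\ell(b-x)_+.$ For $x\geq b,$ we have $H=0.$ For $b/2\leq x<b,$ we have $H\leq b\log(b/x)\leq2(b-x).$ For $k^{-C_\star}\leq x<b/2,$ we have $H\leq bC_\star\ell\leq2C_\star\ell(b-x).$ This proves the claim.

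Set $\psi_t:=\E[\Psi_t\one(\widetilde T>t)].$ Since $\Psi\geq0$ and $\eta\leq\vartheta,$ the claim and \eqref{Eq: Q bounds} yield
\begin{equation*}
    \psi_{t+1}\leq\Big(1-\frac{c\alpha\vartheta}\ell\Big)\psi_t+C\bar\nu\vartheta+C\bar\nu N,\qquad t<k.
\end{equation*}
Moreover, $\psi_0\leq C\vartheta^2\ell$ and $k\alpha\vartheta/\ell\geq C_1\ell.$ Fix $C_1$ such that $cC_1\geq3.$ We iterate the recursion, bounding the contribution of the second term by a geometric series and that of the third term by $k$ times its value. This gives
\begin{equation}\label{Eq: Large}
    \E\big[\Delta_k^2\one(\widetilde T>k)\big]\leq\psi_k\leq C\Big(\frac{\vartheta^2}{k^2}+\ell\alpha R+N^2\Big).
\end{equation}

\emph{Step 4: Conclusion.} Use \eqref{Eq: Q bounds} for the coordinates below $\tau$ and \eqref{Eq: Large} for the others. Because $dN^2\leq Cdk^2\alpha^4R^2+Cd\eta^2$ and $d\eta^2\leq k^{-3},$ we find
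\begin{equation*}
    \E\big[\|\btheta_k-\btheta_\star\|_2^2\one(\widetilde T>k)\big]\leq C\Big(\sum_{i:|\theta_{\star,i}|<\tau}\theta_{\star,i}^2+s_\tau\ell\alpha R+dk^2\alpha^4R^2+\frac1{k^2}\Big).
\end{equation*}
The theorem follows by inserting $\alpha$ and applying Markov's inequality together with $\Prob(\widetilde T>k)\geq0.97.$ \qed

\subsection{Proof of Theorem \ref{T: Correlated}}

In this proof, $c,C$ may depend on $\kappa.$ We choose $C_1\geq1$ in Step 4 and then take $C_0$ sufficiently large in terms of $C_1$ and $\kappa.$ Before Step 4, $c$ and $C$ depend on neither. We may assume that $k_0\leq K/2.$ Write $\ell:=\log K,$ $\mE:=\|\bDelta\|_2^2\geq\mR,$ and $S:=\{j:z_j^\star>0\}.$ Note that $\sqrt s/2\leq\|\btheta_\star\|_1\leq\sqrt s.$

By the mean value theorem, the gradient of the expected unpenalized loss with respect to $\btheta$ is $\widetilde\Sigma\bDelta.$ Here $\widetilde\Sigma=\E_t[M\bX\bX^\top]$ for a random variable $M\in[\gamma^2,1],$ so the eigenvalues of $\widetilde\Sigma$ lie in $[1/\kappa,1].$ Applying $q'$ entrywise, \eqref{Eq: g} gives
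\begin{equation*}
    G_{\pm i}=\pm F_i+p_{\pm i},\quad\bF:=\widetilde\Sigma\bDelta-\lambda\big(q'(\btheta)-q'(\btheta_\star)\big),\quad p_{\pm i}:=\lambda\big(1\mp q'(\theta_{\star,i})\big).
\end{equation*}
The function $\lambda q'$ has Lipschitz constant $1/(2\kappa),$ and $q'(\theta_{\star,i})$ is the sign of $\theta_{\star,i}.$ Therefore,
\begin{equation}\label{Eq: F}
    \bF^\top\bDelta\geq\frac\mE{2\kappa},\qquad\|\bF\|_2^2\leq4\mE,\qquad p_j=0\ \text{ for }j\in S,\qquad p_j\geq\lambda\ \text{ for }j\notin S.
\end{equation}

\emph{Step 1: The event $\mathcal A.$} Let $T_0$ be the first time at which $D_t>500\sqrt s\,\ell.$ By \eqref{Eq: Mass}, we have $K^{-C}\leq\|\bz_t\|_1\leq B:=1002\sqrt s\,\ell$ for $t<T_0.$ The learning rates satisfy
\begin{equation}\label{Eq: Small rates}
    \alpha_tdB\leq\frac{1002\,C_1}{C_0},\qquad d\sum_{t\geq0}\alpha_t^2\leq\frac{2C_1^2}{C_0},
\end{equation}
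and both bounds can be made arbitrarily small by increasing $C_0.$ By \eqref{Eq: F}, $\sum_jG_j(z_j-z_j^\star)\geq\mE/(2\kappa).$ Hence \eqref{Eq: D drift} and \eqref{Eq: Small rates} give $\E_t[D_{t+1}]\leq D_t+C\alpha_t^2dB$ for $t<T_0.$ Since $D_0\leq4\sqrt s\,\ell,$ we obtain $\E[D_{K\wedge T_0}]\leq5\sqrt s\,\ell$ and thus $\Prob(T_0\leq K)\leq0.01.$

Let $T$ be the minimum of $T_0$ and the first time at which an entry of $\bz_t$ is below $K^{-C_\star}.$ By Lemma \ref{L: Floor}, there is a constant $C_\star,$ depending only on $\kappa,$ such that $\mathcal A:=\{T>K\}$ has probability at least $0.98.$

\emph{Step 2: A modified potential.} The factor $d$ in \eqref{Eq: D drift} arises because $D$ is linear in the irrelevant connections. We replace this part of $D$ by a function that is quadratic near zero. With $\beta:=\lambda/(16\kappa),$ define
\begin{equation*}
    f(x):=x-\beta\log\Big(1+\frac x\beta\Big),\qquad\Phi:=\sum_{j\in S}\kl(z_j^\star,z_j)+\sum_{j\notin S}f(z_j).
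\end{equation*}
Then $0\leq\Phi\leq D.$ Further, set $\widetilde z_j:=z_jf'(z_j)=z_j^2/(z_j+\beta)$ and $Z:=\sum_{j\notin S}\widetilde z_j.$

Let $t<T$ and $\bar\nu:=\alpha^2B(1+\mE)\geq\nu.$ At a point $\ba$ with $\|\ba\|_2^2/2=x,$ the Hessian of $\ba\mapsto f(\|\ba\|_2^2/2)$ has spectral norm $f'(x)+2xf''(x)\leq3\min\{1,x/\beta\}.$ On the segment from $\ba_j$ to $\ba_j',$ we have $x\leq2z_j+\|\bzeta_j\|_2^2.$ Taylor's formula and \eqref{Eq: M0} therefore give
\begin{equation*}
    \E_t[f(z_j')]\leq f(z_j)-2\alpha G_j\widetilde z_j+C\bar\nu\min\Big\{1,\frac{z_j+\bar\nu}\beta\Big\}.
\end{equation*}
Using \eqref{Eq: M1} and \eqref{Eq: M2} for $j\in S,$ we arrive at $\E_t[\Phi']\leq\Phi-2\alpha J_1+CJ_2,$ where
\begin{equation*}
    J_1:=\sum_{j\in S}G_j(z_j-z_j^\star)+\sum_{j\notin S}G_j\widetilde z_j,\qquad J_2:=s\bar\nu+\bar\nu\sum_{j\notin S}\min\Big\{1,\frac{z_j+\bar\nu}\beta\Big\}.
\end{equation*}
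Because $(z_j-\widetilde z_j)^2\leq\beta\widetilde z_j,$ \eqref{Eq: F} and the Cauchy-Schwarz inequality yield
\begin{align*}
    J_1&\geq\bF^\top\bDelta+\lambda Z-\sum_{j\notin S}|F_{|j|}|(z_j-\widetilde z_j)\\
    &\geq\frac\mE{2\kappa}+\lambda Z-\sqrt{8\beta\mE Z}\geq\frac\mE{4\kappa}+\frac{\lambda Z}2.
\end{align*}

To bound $J_2,$ suppose first that $\mE>1.$ Then $J_2\leq2d\bar\nu\leq4\alpha^2dB\mE,$ and \eqref{Eq: Small rates} gives $CJ_2\leq\alpha\mE/(4\kappa).$ If $\mE\leq1,$ then $\bar\nu\leq2\alpha^2B.$ In this case we use $\min\{1,z_j/\beta\}\leq\sqrt{2\widetilde z_j/\beta}$ and $\alpha\lambda\leq1$ to find
\begin{equation*}
    CJ_2\leq C\Big(s\bar\nu+\bar\nu\sqrt{\frac{dZ}\beta}+\frac{d\bar\nu^2}\beta\Big)\leq\frac{\alpha\lambda Z}2+Cs\bar\nu+C\frac{d\bar\nu^2}{\alpha\lambda\beta}.
\end{equation*}
Since $1/(\lambda\beta)\leq Cs$ and $d\bar\nu/\alpha\leq2\alpha dB\leq1,$ the last term is at most $Cs\bar\nu.$ In both cases,
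\begin{equation}\label{Eq: Phi drift}
    \E_t[\Phi']\leq\Phi-c\alpha(\mE+\lambda Z)+Cs\alpha^2B.
\end{equation}
The remainder now has a factor $s$ where \eqref{Eq: D drift} has a factor $d.$

\emph{Step 3: Contraction.} We show that for $t<T,$
\begin{equation}\label{Eq: Phi bound}
    \Phi\leq C\ell\sqrt s\,(\mE+\lambda Z).
\end{equation}
Let $h(x):=\min\{\sqrt s\,x^2,|x|\}.$ Then $h(x+y)\leq4h(x)+4h(y)$ and, as $\beta\leq1/\sqrt s,$ also $h(z_j)\leq2\widetilde z_j.$

Take $j\in S.$ If $z_j\geq z_j^\star/2,$ then $\kl(z_j^\star,z_j)\leq(z_j-z_j^\star)^2/z_j\leq4h(z_j-z_j^\star).$ If $z_j<z_j^\star/2,$ then $\kl(z_j^\star,z_j)\leq C_\star\ell/\sqrt s$ and $h(z_j-z_j^\star)\geq1/(16\sqrt s).$ Furthermore, $z_j-z_j^\star=\pm\Delta_{|j|}+z_{-j}$ with $-j\notin S.$ Consequently,
\[
\kl(z_j^\star,z_j)\leq C\ell\,h(z_j-z_j^\star)\leq C\ell\big(\sqrt s\,\Delta_{|j|}^2+\widetilde z_{-j}\big).
\]
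For $j\notin S,$ convexity gives $f(z_j)\leq\widetilde z_j.$ Summing over $j$ and using $\lambda\sqrt s=1/(4\kappa)$ proves \eqref{Eq: Phi bound}.

\emph{Step 4: Conclusion.} Set $\phi_t:=\E[\Phi_t\one(T>t)]\leq B.$ By \eqref{Eq: Phi drift} and \eqref{Eq: Phi bound},
\begin{equation*}
    \phi_{t+1}\leq\Big(1-\frac{cC_1\ell}{t+k_0}\Big)\phi_t+Cs\alpha_t^2B.
\end{equation*}
Fix $C_1$ such that $cC_1\geq4.$ Let $k_0\leq k\leq K/2$ and $\bar\alpha:=C_1\sqrt s\,\ell^2/k.$ For $\lfloor k/2\rfloor\leq t<2k,$ we have $\bar\alpha/3\leq\alpha_t\leq2\bar\alpha.$ Iterating the recursion from $\lfloor k/2\rfloor$ to $k$ gives
\[
\phi_k\leq B/K+Cks\bar\alpha^2B\leq Cks\bar\alpha^2B.
\]
Finally, we sum \eqref{Eq: Phi drift} over $t=k,\ldots,2k-1$ and obtain
\begin{equation*}
    \frac1k\sum_{t=k}^{2k-1}\E\big[\mE_t\one(T>t)\big]\leq C\frac{\phi_k+ks\bar\alpha^2B}{k\bar\alpha}\leq Cs\bar\alpha B\leq C\frac{s^2\ell^3}k.
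\end{equation*}
As $\mathcal A\subseteq\{T>t\}$ for these $t,$ the theorem follows. \qed

\subsection{Proof of Theorem \ref{T: Lower}}

We use Assouad's method in the following form, compare Chapter 2 of \cite{Tsybakov}. Let $\btheta=\btheta^\circ+\tau\sum_{m=1}^n\omega_m\bb_m,$ with fixed $\btheta^\circ,$ possibly random orthonormal vectors $\bb_m,$ and independent uniform signs $\omega_m.$ Denote by $P_{\btheta}$ the law of all observations and of the exogenous randomness. Let $\btheta^{(m)}$ be $\btheta$ with the $m$-th sign flipped. Suppose that
\begin{equation}\label{Eq: Assouad condition}
    \frac1n\sum_{m=1}^n\E\big[\TV(P_{\btheta},P_{\btheta^{(m)}})\big]\leq\frac15.
\end{equation}
In direction $\bb_m,$ every vector is at distance at least $\tau$ from $\btheta$ or from $\btheta^{(m)}.$ The number of $m$ with $|\bb_m^\top(\widehat\btheta-\btheta)|\geq\tau$ therefore has expectation at least $2n/5.$ Being at most $n,$ this number is at least $n/10$ with probability at least $1/3.$ Thus, for some realization $\btheta_\star$ of $\btheta,$
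\begin{equation}\label{Eq: Assouad}
    P_{\btheta_\star}\big(\|\widehat\btheta-\btheta_\star\|_2^2\geq n\tau^2/10\big)\geq1/3.
\end{equation}

From $x-1-\log x\leq(x-1)^2/x,$ we get for variances $v,v'\geq1,$
\begin{equation}\label{Eq: Gaussian KL}
    \KL\big(\mN(\mu,v),\mN(\mu',v')\big)\leq\tfrac12(\mu-\mu')^2+\tfrac12(v-v')^2.
\end{equation}
We may assume that the two query vectors of round $t$ are the orthonormal columns of a $d\times2$ matrix $V_t.$ Given the past, $\bZ:=V_t^\top\bX_t$ is standard normal. If the noise variance is $\sigma^2,$ then, given also $\bZ,$ the response is normal with mean $\btheta^\top V_t\bZ$ and variance $\sigma^2+\|\btheta\|_2^2-\|V_t^\top\btheta\|_2^2.$

Consider two such models $P,P'$ with regression vectors $\btheta,\btheta'$ in the unit ball, noise variances at least one, and the same variance of $Y.$ Their conditional variances differ by at most $2\|V_t^\top(\btheta-\btheta')\|_2.$ The chain rule and \eqref{Eq: Gaussian KL} give
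\begin{equation}\label{Eq: Chain rule}
    \KL(P,P')\leq3\sum_{t=1}^k\E_P\big[\|V_t^\top(\btheta-\btheta')\|_2^2\big].
\end{equation}

\emph{Proof of (i).} Take $\btheta^\circ=0,$ $n=s,$ and $\bb_m=\be_{i_m},$ where $i_1,\ldots,i_s$ are drawn uniformly without replacement. Fix $m$ and condition on all other indices and signs. Let $P_0$ be the model with regression vector $\btheta-\tau\omega_m\be_{i_m}$ and noise variance $1+\tau^2.$ This model does not depend on $(i_m,\omega_m),$ and $i_m$ is uniform on at least $d/2$ indices. Since $\sum_i\|V_t^\top\be_i\|_2^2=2,$ \eqref{Eq: Chain rule} gives $\E[\KL(P_0,P_{\btheta})]\leq12\tau^2k/d.$ The same bound holds for $\btheta^{(m)}.$ By the triangle inequality and Pinsker's inequality, the left side of \eqref{Eq: Assouad condition} is at most $2\sqrt{6\tau^2k/d}.$ This is at most $1/5$ if $c\leq1/600,$ and \eqref{Eq: Assouad} is the claim.

\emph{Proof of (ii).} Take $\btheta^\circ=\frac3{4\sqrt s}\sum_{i\leq s}\be_i,$ $n=\lfloor s/2\rfloor,$ $\bb_m=(\be_{2m-1}-\be_{2m})/\sqrt2,$ and $\tau^2=\min\{1/(16s),n/(300k)\}.$ All resulting vectors lie in $\Theta_0(s)$ and have the same norm. By \eqref{Eq: Chain rule}, $\sum_m\KL(P_{\btheta},P_{\btheta^{(m)}})\leq24\tau^2k.$ The left side of \eqref{Eq: Assouad condition} is thus at most $\sqrt{12\tau^2k/n}\leq1/5,$ and \eqref{Eq: Assouad} gives the claim.

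\emph{Proof of (iii).} Take $\btheta^\circ$ as in (ii), $n=s,$ $\bb_m=\be_m,$ and $\tau^2=c_0d/k$ with $c_0=10^{-5}.$ As $k\geq d^2,$ all resulting vectors lie in $\Theta_0(s),$ and $k\tau^2\leq k/d.$

Let $\bn_t:=\bxi_{t+1}/\|\bxi_{t+1}\|_2.$ We may give the rule the variables $\bX_{t+1}^\top\bn_t$ and $Y_{t+1}-\bX_{t+1}^\top\btheta_t,$ since, together with $\bxi_{t+1},$ they determine its feedback. Condition on the past, $\btheta_t,$ and $\bxi_{t+1}.$ The first variable is standard normal. Given the first, the second is normal with mean $(\bX_{t+1}^\top\bn_t)\bn_t^\top(\btheta-\btheta_t)$ and variance $1+\|(\bI_d-\bn_t\bn_t^\top)(\btheta-\btheta_t)\|_2^2.$

Let $\rho_t$ be the conditional Kullback-Leibler divergence of this round between $\btheta$ and $\btheta^{(m)}.$ By \eqref{Eq: Gaussian KL},
\[
\rho_t\leq2\tau^2(\be_m^\top\bn_t)^2+8\tau^2\big(\|\btheta-\btheta_t\|_2+\tau\big)^2.
\]
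Also $\rho_t\leq2\tau^2,$ which is the divergence for a fully observed sample. Hence
\begin{equation*}
    \rho_t\leq16\tau^2\Big((\be_m^\top\bn_t)^2+\big(\|\btheta-\btheta_t\|_2^2\wedge1\big)+\tau^2\Big).
\end{equation*}
By Markov's inequality, $\sum_{t<k}(\be_m^\top\bn_t)^2\leq20k/d$ with probability at least $0.95.$ Together with \eqref{Eq: Stay close}, this shows that $\sum_{t<k}\rho_t\leq352c_0$ with $P_{\btheta}$-probability at least $0.85.$

Let $\widetilde P$ generate the observations of round $t$ as under $\btheta$ if $\sum_{r\leq t}\rho_r\leq352c_0,$ and as under $\btheta^{(m)}$ otherwise. This is well defined, because $\rho_t$ is determined before these observations are made. Then $\TV(P_{\btheta},\widetilde P)\leq0.15$ and $\KL(\widetilde P,P_{\btheta^{(m)}})\leq352c_0.$ Therefore $\TV(P_{\btheta},P_{\btheta^{(m)}})\leq0.15+\sqrt{176c_0}\leq1/5,$ and \eqref{Eq: Assouad} completes the proof. \qed

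\begin{thebibliography}{99}

\bibitem{Amid} E.~Amid and M.~K. Warmuth. Winnowing with gradient descent. In \emph{Conference on Learning Theory} (2020).

\bibitem{AriasCastro} E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory} 59 (2013).

\bibitem{Baydin} A.~G. Baydin, B.~A. Pearlmutter, D.~Syme, F.~Wood, and P.~Torr. Gradients without backpropagation. arXiv:2202.08587 (2022).

\bibitem{BosSH} T.~Bos and J.~Schmidt-Hieber. Convergence guarantees for forward gradient descent in the linear regression model. arXiv:2309.15001 (2023).

\bibitem{Castro} R.~M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. arXiv:1206.0648 (2012).

\bibitem{DexSH} N.~Dexheimer and J.~Schmidt-Hieber. Improving the convergence rates of forward gradient descent with repeated sampling. arXiv:2411.17567 (2024).

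\bibitem{Duchi} J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and A.~Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Trans. Inform. Theory} 61 (2015).

\bibitem{HaoChen} J.~Z. HaoChen, C.~Wei, J.~D. Lee, and T.~Ma. Shape matters: understanding the implicit bias of the noise covariance. In \emph{Conference on Learning Theory} (2021).

\bibitem{Kivinen} J.~Kivinen and M.~K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.} 132 (1997).

\bibitem{Lillicrap} T.~P. Lillicrap, A.~Santoro, L.~Marris, C.~J. Akerman, and G.~Hinton. Backpropagation and the brain. \emph{Nat. Rev. Neurosci.} 21 (2020).

\bibitem{Loewenstein} Y.~Loewenstein, A.~Kuras, and S.~Rumpel. Multiplicative dynamics underlie the emergence of the log-normal distribution of spine sizes in the neocortex in vivo. \emph{J. Neurosci.} 31 (2011).

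\bibitem{Loh} P.-L. Loh and M.~J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45 (2017).

\bibitem{Malladi} S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D. Lee, D.~Chen, and S.~Arora. Fine-tuning language models with just forward passes. In \emph{Advances in Neural Information Processing Systems} (2023).

\bibitem{Malloy} M.~L. Malloy and R.~D. Nowak. Near-optimal adaptive compressed sensing. \emph{IEEE Trans. Inform. Theory} 60 (2014).

\bibitem{Ng} A.~Y. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. In \emph{International Conference on Machine Learning} (2004).

\bibitem{Ren} M.~Ren, S.~Kornblith, R.~Liao, and G.~Hinton. Scaling forward gradient with local losses. arXiv:2210.03310 (2022).

\bibitem{TraceNorm} Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907 (2026).

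\bibitem{SHKoolen}J.~Schmidt-Hieber and W.~M. Koolen. Hebbian learning inspired estimation of the linear regression parameters from queries. arXiv:2311.03483 (2023).

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation.} Springer (2009).

\bibitem{Vaskevicius} T.~Va\v{s}kevi\v{c}ius, V.~Kanade, and P.~Rebeschini. Implicit regularization for optimal sparse recovery. In \emph{Advances in Neural Information Processing Systems} (2019).

\bibitem{Wang} Y.~Wang, S.~Du, S.~Balakrishnan, and A.~Singh. Stochastic zeroth-order optimization in high dimensions. In \emph{International Conference on Artificial Intelligence and Statistics} (2018).

\bibitem{Werfel} J.~Werfel, X.~Xie, and H.~S. Seung. Learning curves for stochastic gradient descent in linear feedforward networks. In \emph{Advances in Neural Information Processing Systems} (2003).

\bibitem{Woodworth} B.~Woodworth, S.~Gunasekar, J.~D. Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry, and N.~Srebro. Kernel and rich regimes in overparametrized models. In \emph{Conference on Learning Theory} (2020).

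\bibitem{Yue} P.~Yue, L.~Yang, C.~Fang, and Z.~Lin. Zeroth-order optimization with weak dimension dependency. In \emph{Conference on Learning Theory} (2023).

\bibitem{Zhang} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38 (2010).

\end{thebibliography}

\end{document}
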